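# Exponential Complexity of Block Coordinate Descent with Proximal Regularization for Wasserstein Dictionary Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Kwon and Lyu (2023) apply block coordinate descent with proximal regularization (BCD-PR) to dictionary learning under the entropic Wasserstein loss $W_\gamma$, and state a worst-case cost that is polynomial in the size of the data. We show that the method can need exponentially many iterations. On a grid with $I$ points and diameter $R$, an instance with two atoms and three distinct observations keeps it away from stationarity for $\Omega(I^{-1}e^{R/(2\gamma)})$ iterations, for every choice of proximal coefficients. We also prove upper bounds that require no smoothness assumption. For data with connected supports, and with stationarity measured at a polynomially small scale, the worst-case complexity on every fixed grid is $e^{1/\gamma}$ up to a power of $\gamma$. Exponential lower bounds persist for CP-structured dictionaries. Adding a small quadratic term to the dual sub-problems makes the iteration count polynomial.

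## 1. Introduction

Let $X_1,\dots,X_N$ be probability distributions on a grid $Z=[I_1]\times\cdots\times[I_d]$ with $I\ge2$ points. Wasserstein dictionary learning asks for distributions $D_1,\dots,D_r$ (the atoms) and a column-stochastic matrix $\Lambda$ (the codes) that solve

$$\min_{D,\Lambda}\ \sum_{i=1}^N W_\gamma(X_i,Y_i),\qquad Y_i=\sum_{k=1}^r\Lambda_{ki}D_k. \tag{1}$$

Here $W_\gamma(X,y)$ is the minimum of $\langle M,T\rangle+\gamma\langle T,\log T\rangle$ over couplings $T$ of $X$ and $y$, and $M$ is the Euclidean distance. Following Kwon and Lyu (2023), we call this problem dWDL. In Wasserstein CP-dictionary learning (WCPDL), each atom is a product $D_k=U_k^{(1)}\otimes\cdots\otimes U_k^{(d)}$ of distributions.

Iteration $n$ of BCD-PR visits the block $\Lambda$ and then the block $D$, or the blocks $U^{(1)},\dots,U^{(d)}$. Writing $f$ for the objective as a function of the current block $v$, it performs

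$$v\leftarrow\operatorname*{arg\,min}_{v'}\ f(v')+\frac{\tau_n}{2}\|v'-v\|^2. \tag{2}$$

Alternating schemes that solve their sub-problems by duality were developed for this loss by Rolet et al. (2016) and extended to tensors by Zhang (2021). For objectives with Lipschitz gradient, cyclic block methods reach an $\varepsilon$-stationary point in $\widetilde O(\varepsilon^{-1})$ iterations (Kwon and Lyu, 2023; Cai et al., 2023). For dWDL, Theorem 5.2 of Kwon and Lyu states a total cost of

$$O\big(\varepsilon^{-1}(\log\varepsilon^{-1})^3I^2N\big) \tag{3}$$

when $\tau_n$ is bounded and exceeds $1/\gamma$. Its proof derives the smoothness of the loss from the fact that the *conjugate* of $W_\gamma(X,\cdot)$ has a $1/\gamma$-Lipschitz gradient (Cuturi and Peyré, 2016, Theorem 2.4). That fact gives strong convexity of the loss and no upper bound on its curvature. One could still hope for a polynomial bound, since Sinkhorn's algorithm, itself an alternating method, has one (Altschuler et al., 2017).

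**Contribution.** We show that there is no such bound, and we find what replaces it.

- BCD-PR can need a number of iterations exponential in $1/\gamma$ on a fixed data set, and exponential in the length of the grid at fixed $\gamma$. This holds for all $\tau_n\ge0$ and for inexact updates. In particular, (3) fails as a bound uniform in $I$.
- The complexity is at most exponential in $b/\gamma$, where $b$ is the widest gap in the support of an observation. For connected supports this exponent is exact on every grid.
- With exact updates, the dependence on $\varepsilon$ stated by Kwon and Lyu is valid for each fixed instance of dWDL or WCPDL, and holds without logarithms.
- A quadratic term in the dual sub-problems removes the exponential factor.

Two known phenomena lie behind the lower bound. Coordinate descent can stop at a corner of a nonsmooth function (Warga, 1963), and an entropic penalty moves the solution of a linear program by an exponentially small amount (Cominetti and San Martín, 1994; Weed, 2018). We know of no earlier iteration lower bound for (1).

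The closest tool for the upper bound is due to Luise et al. (2019), who prove that Sinkhorn potentials are $2\gamma e^{3R/\gamma}$-Lipschitz in total variation. Lemma B.1 replaces $3R$ by $b\le R$ at the cost of a polynomial factor. Our remedy is the smoothing of Nesterov (2005), which Guan et al. (2012) used for $\ell_1$ factorization and Drusvyatskiy and Paquette (2019) analyzed for composite problems. Zhang (2021) reports that a related relaxation of the marginal constraint improves numerical stability.

## 2. Preliminaries

Let $R$ be the diameter of $Z$, $\Sigma$ the set of distributions on $Z$, and $\mathbf e_z$ the point mass at $z$. Define $\pi_x\in\Sigma$ by $\pi_x(z)\propto e^{-M(x,z)/\gamma}$. Writing a coupling as $T(x,\cdot)=X(x)\mu_x$ shows that $W_\gamma(X,y)$ differs by a constant depending only on $X$ from

$$H_X(y):=\min\Big\{\gamma\sum_xX(x)\,\mathrm{KL}(\mu_x\|\pi_x)\ :\ \mu_x\in\Sigma,\ \sum_xX(x)\mu_x=y\Big\}. \tag{4}$$

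This function is continuous and convex, and $0\le H_X\le R+\gamma\log I$. We take the objective to be $f(\theta)=\sum_iH_{X_i}(Y_i)$. The parameter $\theta$ collects all blocks and ranges over a product of simplices $\Theta$.

Since $f$ is not everywhere differentiable, we measure stationarity by the *slope at scale $\delta$*:

$$S_\delta(\theta):=\max_{\theta'\in\Theta,\ \|\theta'-\theta\|\le\delta}\frac{f(\theta)-f(\theta')}{\delta},\qquad S_0(\theta):=\limsup_{\delta\downarrow0}S_\delta(\theta).$$

Where $f$ is differentiable, $S_0(\theta)\le\sqrt\varepsilon$ is exactly the $\varepsilon$-stationarity of Kwon and Lyu. For given coefficients $\tau_n>0$ and exact updates, let $N_{\varepsilon,\delta}$ be the supremum over $\theta_0$ of the first $n$ with $S_\delta(\theta_n)\le\sqrt\varepsilon$. Thus $N_{\varepsilon,0}$ is their worst-case iteration complexity.

A run has *optimality gaps* $\Delta_n$ if each update in iteration $n$ comes within $\Delta_n$ of the minimum value in (2). A point or a run is *tied* if equal observations have equal codes. Exact updates with $\tau_n>0$ preserve ties. So does any deterministic solver that treats the columns of $\Lambda$ separately.

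## 3. Statement of the results

Fix distinct $p,q\in Z$ and put

$$\rho:=\min_{z\in Z}\max\{M(p,z),M(q,z)\}\ \ge\ \max\{1,M(p,q)/2\}.$$

The hard instance has $r=2$ atoms and $N=2K+1$ observations. It consists of $K$ copies each of $X_1$ and $X_2$ and one copy of $X_3$, where

$$X_1=\tfrac23\mathbf e_p+\tfrac13\mathbf e_q,\qquad X_2=\tfrac13\mathbf e_p+\tfrac23\mathbf e_q,\qquad X_3=\mathbf e_q.$$

The best reconstruction of $X_j$ is $\bar X_j:=X_j(p)\pi_p+X_j(q)\pi_q$. Hence the dictionary $(\pi_p,\pi_q)$ fits every observation optimally, and $\min f=0$.

The *warm start* has atoms $(\bar X_1,\bar X_2)$. It assigns $X_1$ to the first atom and $X_2,X_3$ to the second. It is therefore optimal until the single observation $X_3$ is added.

**Theorem 3.1 (Lower bound).** *Suppose $\gamma\log(10^7I)\le\rho/2$. Let $\sigma=\gamma/200$; if $I=2$, any $\sigma\in[\gamma/200,1/4]$ is allowed. Let $K\ge10^5\sqrt IR/\sigma$. Consider a tied run of BCD-PR for dWDL from the warm start, with arbitrary $\tau_n\ge0$ and $\sum_n\Delta_n\le R$. Then for all*

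$$n\le10^{-7}I^{-1}e^{(\rho-2\sigma)/\gamma}$$

*the following hold.*

**(i)** (Objective gap) $f(\theta_n)-\min f\ge\rho/7$.

**(ii)** (Non-stationarity) $S_\delta(\theta_n)\ge\rho/(14\sqrt N)$ *for every* $\delta\in[0,10^{-3}]$.

The constants are not optimized. The proof covers all tied starting points near the warm start, and it allows $\tau_n$ to be chosen adaptively. Two cases deserve mention.

- On the two-point grid, take $\sigma=1/4$ and $K=6\cdot10^5$. For this one data set and a fixed $\varepsilon>0$, we get $N_{\varepsilon,0}=\Omega(e^{1/(2\gamma)})$ as $\gamma\to0$.
- Fix any $\gamma>0$ and let $p,q$ be the ends of the path $[I]$. Then $\rho=\lfloor I/2\rfloor$, and $N=O(I^{3/2})$ suffices. Already for $\varepsilon=1$, we get $N_{1,0}=\Omega(I^{-1}e^{\lfloor I/2\rfloor/\gamma})$ as $I\to\infty$.

The mechanism is easiest to see on two points, where $H_X(y)\approx|y(q)-X(q)|$. Moving the second atom towards $\mathbf e_q$ improves the fit of $X_3$. If the codes change at the same time, the other observations are unaffected. If the atom moves alone, they are penalized linearly, except within a window of width about $e^{-1/\gamma}$. A block update can use only that window.

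For the upper bounds, let $\alpha$ be the smallest nonzero entry of the data. Let $b$ be the least number $\ge1$ such that the support of every $X_i$ is connected when points at distance at most $b$ are joined. Throughout, $P$ denotes a quantity $(2INrdR/\alpha)^{C}$, with an absolute constant $C$ that may change from line to line.

**Assumption 3.2.** The updates are exact, $\gamma\le1$, and $1\le\tau_n\le\tau$ for all $n$.

**Theorem 3.3 (Upper bounds).** *Under Assumption 3.2, the following hold for dWDL and WCPDL, from every starting point.*

**(i)** (Worst-case rate) *For $0<\delta\le1/2$ and $n\ge1$,*

$$\min_{1\le k\le n}S_\delta(\theta_k)\le P\left(\sqrt{\frac{e^{b/\gamma}+\tau+\delta^{-4}}{n}}+\delta\log^2\frac1\delta\right). \tag{5}$$

**(ii)** (Dependence on $\varepsilon$) *For $\varepsilon\le1$ we have $N_{\varepsilon,0}\le C_0\tau/\varepsilon$, where $C_0$ depends only on $Z,N,r,\alpha,\gamma$. For dWDL one can take $C_0=e^{P/\gamma}$.*

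**(iii)** (Removing the exponential) *Run BCD-PR with each $H_{X_i}$ replaced by*

$$\widehat H_{X_i}(y):=\min_{y'\in\Sigma}\ H_{X_i}(y')+\frac{\|y-y'\|^2}{2\delta^2}.$$

*Then (5) holds without the term $e^{b/\gamma}$, where $S_\delta$ is still the slope of the original $f$.*

The conjugate of $\widehat H_X$ is $H_X^*+\frac{\delta^2}{2}\|\cdot\|^2$. Part (iii) therefore only adds a quadratic term to the dual sub-problems of Kwon and Lyu. By part (ii), the two-point data set above has $N_{\varepsilon,0}=e^{\Theta(1/\gamma)}$ when, for example, $\tau_n=2/\gamma$. At a positive scale, the exponent can be identified exactly.

**Corollary 3.4 (Sharp exponent).** *There are absolute constants $k,C$ with the following property. Fix a grid, and let $\varepsilon=\gamma^2$, $\delta=\gamma^k$ and $1\le\tau_n\le\gamma^{-2}$. Let $N^*$ be the supremum of $N_{\varepsilon,\delta}$ over dWDL instances with $r=2$, $b=1$, $\alpha\ge\gamma$ and $N\le\gamma^{-2}$. Then, for all sufficiently small $\gamma$,*

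$$10^{-8}I^{-1}e^{1/\gamma}\le N^*\le\gamma^{-C}e^{1/\gamma}.$$

*Proof.* Apply Theorem 3.1 with adjacent $p,q$, with $\sigma=\gamma/200$, and with the least admissible $K$. Then $\rho=b=1$ and $N=O(1/\gamma)$, so $1/(14\sqrt N)>\sqrt\varepsilon$ for small $\gamma$. This gives the lower bound.

On this class $P\le\gamma^{-k_0}$ for an absolute $k_0$ and small $\gamma$. For $k=k_0+2$, the second term in (5) contributes at most $\gamma/2$. So does the first once $n\ge4P^2\gamma^{-2}(e^{1/\gamma}+\gamma^{-2}+\gamma^{-4k})$. ∎

## 4. Extension to Wasserstein CP-dictionary learning

For $d=1$, WCPDL is dWDL and Theorem 3.1 applies. For $d\ge2$, the distributions $\pi_x$ are in general not products. However, the additional factors stay so close to point masses that their effect can be absorbed into the optimality gaps.

Suppose $I_1\ge2$. Take the instance of Section 3 with $p=(1,1,\dots,1)$, $q=(2,1,\dots,1)$ and $K=\lceil2\cdot10^7\sqrt IR/\gamma\rceil$. Initialize $(U^{(1)},\Lambda)$ at the warm start for the path $[I_1]$, and every column of $U^{(2)},\dots,U^{(d)}$ at $\mathbf e_1$.

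**Theorem 4.1 (Lower bound for WCPDL).** *Fix the grid and let $\gamma$ be sufficiently small. For arbitrary $\tau_n>0$, the exact iterates of BCD-PR for this instance satisfy*

$$S_0(\theta_n)\ge\frac1{15\sqrt{(d+1)N}}\qquad\text{for all }n\le e^{1/(7R\gamma)}.$$

## 5. Conclusion

Entropic regularization makes the dual sub-problems of Wasserstein dictionary learning smooth, but the outer iteration can still be exponentially slow. No choice of proximal coefficients prevents this, whereas smoothing the marginal constraint does.

Some gaps remain. For supports with wide gaps, we place the coefficient of $1/\gamma$ in the exponent only between $b/2$ and $b$. We have not determined that coefficient for $\delta=0$, or for WCPDL with $d\ge2$. For WCPDL, our constant $C_0$ is a tower of exponentials of height $d$, which we do not claim to be necessary.

## A. Proof of Theorem 3.1

Inequalities between vectors are entrywise. Write $H_j=H_{X_j}$ and set

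$$x_j=j/3,\qquad B=\{z:M(q,z)\le M(p,z)\},\qquad\eta=Ie^{(2\sigma-\rho)/\gamma},\qquad s=K\sigma/4.$$

We have $M(p,\cdot)\ge\rho$ on $B$ and $M(q,\cdot)\ge\rho$ on $B^c$, and the normalizing constant of each $\pi_x$ is at least $1$. Together with the hypotheses, this gives

$$\pi_p(B),\ \pi_q(B^c)\le Ie^{-\rho/\gamma},\qquad\eta\le10^{-7},\qquad\gamma\le\min\{R,200\sigma\},\qquad\gamma|\log(\pi_p/\pi_q)|\le2R. \tag{6}$$

By (4), $H_3(y)=\gamma\,\mathrm{KL}(y\|\pi_q)$. Passing to the partition $\{B,B^c\}$ gives $\mathrm{KL}(y\|\pi_q)\ge y(B^c)\log(1/\pi_q(B^c))-\log2$. Also $\log(1/\pi_q(B^c))\ge\rho/(2\gamma)+16$. Hence

$$H_3(y)\ge y(B^c)\rho/2+4\gamma\qquad\text{if }y(B^c)\ge0.33. \tag{7}$$

At a tied point, write the code of $X_j$ as $(1-\lambda_j,\lambda_j)$. Then $f=KH_1(Y_1)+KH_2(Y_2)+H_3(Y_3)$. Call $\Lambda$ *good* if it is tied, $\lambda_1\le0.01$ and $\lambda_2\ge0.99$. For good $\Lambda$,

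$$D_1=Y_1-\frac{\lambda_1}{\lambda_2-\lambda_1}(Y_2-Y_1),\qquad D_2=Y_2+\frac{1-\lambda_2}{\lambda_2-\lambda_1}(Y_2-Y_1), \tag{8}$$

and both fractions lie in $[0,1/98]$.

For $g\in\mathbb R^Z$, define the distributions $\pi_x^g\propto\pi_xe^{g/\gamma}$ and $\Gamma_j(g)=(1-x_j)\pi_p^g+x_j\pi_q^g$.

**Lemma A.1 (A narrow corner).** *Let $j\in\{1,2\}$, $\|g\|_\infty\le\sigma/2$ and $y=\Gamma_j(g)$. Then $|y-\bar X_j|\le\bar X_j/100$, and for all $y'\in\Sigma$,*

$$H_j(y')-H_j(y)-\langle g,y'-y\rangle\ge\max\big\{\gamma\,\mathrm{KL}(y'\|y),\ \sigma|y'(B)-x_j|-\gamma\eta\big\}. \tag{9}$$

*Proof.* We have $e^{-\sigma/\gamma}\le\pi_x^g/\pi_x\le e^{\sigma/\gamma}$. This proves the first claim when $\sigma=\gamma/200$. When $I=2$, the claim holds because $y(q)$ and $\bar X_j(q)$ are both within $\eta$ of $x_j$.

The difference $\gamma\mathrm{KL}(\mu\|\pi_x)-\gamma\mathrm{KL}(\mu\|\pi_x^g)$ equals $\langle g,\mu\rangle$ plus a constant. By (4), the left side of (9) is therefore the minimum of $\gamma\sum_xX_j(x)\mathrm{KL}(\mu_x\|\pi_x^g)$ subject to $\sum_xX_j(x)\mu_x=y'$. Joint convexity of KL gives the first bound.

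For the second, the Gibbs variational inequality gives

$$\gamma\,\mathrm{KL}(\mu_x\|\pi_x^g)\ge\sigma\mu_x(B)-\gamma\log\langle\pi_x^g,e^{\sigma1_B/\gamma}\rangle.$$

The subtracted term is at most $\sigma$ for $x=q$. By (6), it is at most $\gamma\log(1+\eta)\le\gamma\eta$ for $x=p$. Averaging gives the lower bound $\sigma(y'(B)-x_j)-\gamma\eta$. Using $B^c$ instead of $B$ gives the other sign. ∎

Let $\mathcal C$ be the set of $D\in\Sigma^2$ with $|D_j-\bar X_j|\le\bar X_j/40$ for $j=1,2$.

**Proposition A.2 (The atoms are pinned).** *Let $\Lambda$ be good and let $\xi=(\xi_1,\xi_2)$ satisfy $\|\xi\|\le s$. Then $f(\cdot,\Lambda)-\langle\xi,\cdot\rangle$ has a unique minimizer $D^+$ on $\Sigma^2$. It lies in $\mathcal C$, and every $D'\in\Sigma^2$, with reconstructions $Y_j'$, satisfies*

$$f(D',\Lambda)-f(D^+,\Lambda)-\langle\xi,D'-D^+\rangle\ge K\sum_{j=1}^2\big(\sigma|Y_j'(B)-x_j|-\gamma\eta\big). \tag{10}$$

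*Proof.* We construct the minimizer as a fixed point. Given $D\in\mathcal C$, put $g_3=\gamma\log(Y_3/\pi_q)$. Since $\frac{39}{120}\pi_q\le Y_3\le\frac{41}{40}\max\{\pi_p,\pi_q\}$, we get $\|g_3\|_\infty\le4R$ from (6). Define $g_1,g_2$ by

$$\begin{aligned}K(1-\lambda_1)g_1+K(1-\lambda_2)g_2+(1-\lambda_3)g_3&=\xi_1,\\K\lambda_1g_1+K\lambda_2g_2+\lambda_3g_3&=\xi_2.\end{aligned}\tag{11}$$

By diagonal dominance, $\|g_j\|_\infty\le(s+4R)/(0.98K)\le\sigma/2$ for $j=1,2$. Let $\Phi(D)$ be given by (8) with $\Gamma_j(g_j)$ in place of $Y_j$. Each of its columns sums to one.

For $j=1,2$ we have $|\bar X_2-\bar X_1|\le\bar X_j$ and $\bar X_1+\bar X_2\le3\bar X_j$. Lemma A.1 therefore yields

$$|\Phi(D)_j-\bar X_j|\le\Big(\frac1{100}+\frac{1.03}{98}\Big)\bar X_j\le\frac{\bar X_j}{40}.$$

Thus $\Phi$ maps the compact convex set $\mathcal C$ continuously into itself. By Brouwer's theorem it has a fixed point $D^+$, whose reconstructions satisfy $Y_j^+=\Gamma_j(g_j)$ for $j=1,2$.

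By (11), the left side of (10) equals

$$K\sum_{j=1}^2\big(H_j(Y_j')-H_j(Y_j^+)-\langle g_j,Y_j'-Y_j^+\rangle\big)+\gamma\,\mathrm{KL}(Y_3'\|Y_3^+).$$

The second bound in (9) gives (10). The first bound, together with (8), shows that this expression is positive unless $D'=D^+$. ∎

**Proposition A.3 (One dictionary update).** *Let $\Lambda$ be good. Let $\widetilde D$ be obtained from $D$ by (2), with any coefficient $\tau\ge0$ and optimality gap $\Delta$. Put $E=f(D,\Lambda)-f(\widetilde D,\Lambda)+2\Delta$. Then*

$$|\widetilde D_j(B)-D_j(B)|\le3\sqrt IE/s+10^3\eta\qquad(j=1,2).$$

*Proof.* Let $D^+$ be an exact minimizer of $F=f(\cdot,\Lambda)+\frac\tau2\|\cdot-D\|^2$, and put $\xi=\tau(D-D^+)$. Then

$$F(D')-F(D^+)=G(D')+\tfrac\tau2\|D'-D^+\|^2,$$

where $G(D')$ denotes the left side of (10). By convexity and optimality, $G\ge0$. Put $u=\|D-D^+\|$ and $v=\|\widetilde D-D^+\|$. Since $F(D)=f(D,\Lambda)$ and $f(\widetilde D,\Lambda)\le F(\widetilde D)\le F(D^+)+\Delta$, we obtain

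$$G(D)+G(\widetilde D)+\tfrac\tau2(u^2+v^2)\le E.$$

If $\tau u>s$, then $s\|\widetilde D-D\|\le\tau u(u+v)\le3E$. The claim follows by Cauchy–Schwarz.

If $\tau u\le s$, then Proposition A.2 applies to $\xi$, and its minimizer is $D^+$ because $G\ge0$. Applying (10) at $D$ and at $\widetilde D$ gives

$$\sum_{j=1}^2|\widetilde Y_j(B)-Y_j(B)|\le\frac E{K\sigma}+\frac{4\gamma\eta}\sigma\le\frac E{4s}+800\eta.$$

By (8), $|\widetilde D_j(B)-D_j(B)|$ is at most $99/98$ times this sum. ∎

**Proposition A.4 (A joint descent direction).** *Let $\theta=(D,\Lambda)$ with $\Lambda$ good, and let $a\ge0$. Suppose $f(\theta')\ge f(\theta)-a\|\theta'-\theta\|$ for all tied $\theta'$ near $\theta$. Then $a\ge\rho/(14\sqrt N)$.*

*Proof.* We may assume $a\le s$. The point $D$ minimizes the convex function $f(\cdot,\Lambda)+a\|\cdot-D\|$. By the subdifferential sum rule, it also minimizes $f(\cdot,\Lambda)-\langle\xi,\cdot\rangle$ for some $\|\xi\|\le a$. Hence $D\in\mathcal C$, and in particular $D>0$.

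Keep $D_1$ fixed and, for small $t\ge0$, set

$$D_2(t)=D_2+t(D_2-D_1),\qquad\lambda_j(t)=\frac{\lambda_j}{1+t}\ \ (j=1,2),\qquad\lambda_3(t)=\frac{\lambda_3+t}{1+t}.$$

This curve is feasible and tied, and its initial speed is at most $\sqrt{2+2N}\le2\sqrt N$. It fixes $Y_1$ and $Y_2$ and moves $Y_3$ with velocity $D_2-D_1$. The initial derivative of $f$ along it is

$$\dot f=\gamma\langle\log(Y_3/\pi_q),D_2-D_1\rangle\le\gamma\langle\log(D_2/\pi_q),D_2-D_1\rangle,$$

since the first expression is nondecreasing in $\lambda_3$.

Let $w=\log(1+\pi_p/(2\pi_q))\ge0$. Because $D\in\mathcal C$,

$$\big|\log(D_2/\pi_q)-\log\tfrac23-w\big|\le\tfrac1{39},\qquad D_2-D_1\le0.36\,\pi_q-0.3\,\pi_p.$$

Moreover, $\langle w,\pi_q\rangle\le1/2$ and $\gamma\langle w,\pi_p\rangle\ge H_3(\pi_p)-\gamma\log2$. Using (7) and $\pi_p(B^c)\ge0.99$, we get

$$\dot f\le\gamma\big(\tfrac2{39}+0.18+0.3\log2\big)-0.3H_3(\pi_p)\le-\rho/7.$$

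Hence $2a\sqrt N\ge\rho/7$. ∎

**Proof of Theorem 3.1.** Write $\theta_n=(D^n,\Lambda^n)$. At the warm start, $f(\theta_0)=H_3(\bar X_2)\le H_3(\pi_p)/3\le2R/3$ and $|D_j^0(B)-x_j|\le\eta$. We use only that $f(\theta_0)\le R$ and $|D_j^0(B)-x_j|\le10^{-4}$. Each block update raises $f$ by at most $\Delta_n$, so $f\le3R$ throughout the run.

First consider any tied point with $f\le3R$ and

$$|D_j(B)-x_j|\le10^{-3}\qquad(j=1,2). \tag{12}$$

Inequality (9) with $g=0$ gives $|Y_j(B)-x_j|\le3R/(K\sigma)+200\eta\le10^{-3}$ for $j=1,2$. Since $Y_1(B)-D_1(B)=\lambda_1(D_2(B)-D_1(B))$, we obtain $\lambda_1\le0.007$. In the same way, $\lambda_2\ge0.993$.

We now show by induction that $D^n$ satisfies (12) for $n\le10^{-7}/\eta$. Suppose $D^0,\dots,D^{n-1}$ do. The preceding paragraph, applied to the points $(D^{k-1},\Lambda^k)$, shows that $\Lambda^1,\dots,\Lambda^n$ are good. The quantities $E$ of the first $n$ dictionary updates sum to at most $f(\theta_0)+3\sum_k\Delta_k\le4R$. By Proposition A.3,

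$$|D_j^n(B)-x_j|\le10^{-4}+\frac{48\sqrt IR}{K\sigma}+10^3n\eta<10^{-3}.$$

At $\theta_n$ we therefore have $Y_3(B^c)\ge0.33$, and (7) proves (i).

For (ii) we use the variational argument of Ekeland (1974). Suppose $0<\delta\le10^{-3}$ and $S_\delta(\theta_n)<a<\rho/(14\sqrt N)$. Minimize $f+a\|\cdot-\theta_n\|$ over the tied points within distance $\delta$ of $\theta_n$. At distance exactly $\delta$ this function exceeds $f(\theta_n)$, so a minimizer lies strictly inside the ball. Its codes are good, and by the triangle inequality it satisfies the hypothesis of Proposition A.4. This contradicts the choice of $a$. Letting $\delta\downarrow0$ covers $S_0$. ∎

## B. Proof of Theorem 3.3

Gradients are taken within the affine hulls of $\Sigma$ and $\Theta$. The maps $\theta\mapsto Y_i$ are linear in each block, and their first and second derivatives are bounded by $P$ on $\Theta$. We treat dWDL as the case of a single factor $U^{(1)}=D$, regarding all of $Z$ as one coordinate. Recall that $\gamma\le1$.

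**Lemma B.1 (Curvature of the loss).** *For each observation $X$, the function $\Psi(y):=H_X(y)-\gamma\langle y,\log y\rangle$ is convex and smooth on $\Sigma$, with $\|\nabla\Psi\|_\infty\le R$. Its Bregman divergence $\mathcal B(y',y)=\Psi(y')-\Psi(y)-\langle\nabla\Psi(y),y'-y\rangle$ satisfies*

$$\|\nabla\Psi(y')-\nabla\Psi(y)\|\le P\sqrt{e^{b/\gamma}\mathcal B(y',y)}+\|y'-y\|.$$

*Proof.* Write a coupling as $T(x,z)=y(z)Q_z(x)$ and dualize the constraint $\sum_zy(z)Q_z=X$. This gives the standard semi-dual formula

$$\Psi(y)=\text{const}+\max_\varphi\ \langle\varphi,X\rangle+\langle\psi,y\rangle,\qquad\psi(z)=-\gamma\log\sum_{x\in\operatorname{supp}X}e^{(\varphi(x)-M(x,z))/\gamma}. \tag{13}$$

At the maximizer, $Q_z(x)\propto e^{(\varphi(x)-M(x,z))/\gamma}$ satisfies the constraint. The Hessian in $\varphi$ is $-\mathcal L/\gamma$, where $\mathcal L$ is the graph Laplacian on $\operatorname{supp}X$ with weights

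$$c(x,x')=\sum_zy(z)Q_z(x)Q_z(x')>0.$$

Modulo constants, the maximizer exists, is unique and is nondegenerate for every $y\in\Sigma$. By the implicit function theorem it is smooth in $y$. Thus $\Psi$ is smooth, and it is convex as a maximum of affine functions. Its gradient is $\psi$ minus the mean of $\psi$. Since $|\psi(z)-\psi(z')|\le R$, we get $\|\nabla\Psi\|_\infty\le R$.

Suppose $M(x,x')\le b$ and, without loss of generality, $\varphi(x')\ge\varphi(x)$. The triangle inequality gives $Q_z(x')\ge e^{-b/\gamma}Q_z(x)$ for all $z$. By Jensen's inequality, $c(x,x')\ge e^{-b/\gamma}X(x)^2\ge e^{-b/\gamma}\alpha^2$.

Now differentiate the constraint in a direction $v$ with $\sum_zv(z)=0$. This gives $\mathcal L\dot\varphi=-\gamma u$, where $u=\sum_zv(z)Q_z$. Hence

$$h:=\langle v,\nabla^2\Psi(y)v\rangle=-\langle u,\dot\varphi\rangle=\gamma^{-1}\langle\dot\varphi,\mathcal L\dot\varphi\rangle.$$

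Let $m=\max\dot\varphi-\min\dot\varphi$. Since $u$ sums to zero and $\|u\|_1\le\|v\|_1$, we have $h\le\sqrt I\|v\|m$. Join a maximum and a minimum point of $\dot\varphi$ by a simple path in $\operatorname{supp}X$ with steps of length at most $b$. Cauchy–Schwarz along this path gives $m^2\le I\alpha^{-2}e^{b/\gamma}\gamma h$. Therefore

$$0\preceq\nabla^2\Psi\preceq\gamma\kappa,\qquad\kappa:=I^2\alpha^{-2}e^{b/\gamma}.$$

Finally, put $v=y'-y$ and $A_t=\nabla^2\Psi(y+tv)$. Then $\|A_tv\|^2\le\gamma\kappa\langle v,A_tv\rangle$ and $\mathcal B(y',y)=\int_0^1(1-t)\langle v,A_tv\rangle\,dt$. Splitting at $t=1-1/\kappa$ and using Cauchy–Schwarz on the first part gives

$$\int_0^1\|A_tv\|\,dt\le\sqrt{\gamma\kappa\log\kappa\cdot\mathcal B(y',y)}+\gamma\|v\|.$$

Since $\gamma\log\kappa\le b+2\log(I/\alpha)$, the claim follows. ∎

The remaining term $\gamma\langle y,\log y\rangle$ has unbounded gradient. For $0<\beta\le1/4$, define

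$$H_i^\beta(y)=\Psi_i(y)+\gamma\langle y+\beta,\log(y+\beta)\rangle,\qquad f^\beta=\sum_iH_i^\beta(Y_i).$$

These functions serve only in the analysis. Each $H_i^\beta$ is convex, and on $\Sigma$,

$$\|\nabla H_i^\beta\|\le P\log(1/\beta),\qquad|H_i^\beta-H_{X_i}|\le P\beta\log(1/\beta). \tag{14}$$

We write $f'(\theta;\cdot)$ for the one-sided directional derivative, which may equal $-\infty$.

**Lemma B.2 (From blocks to the slope).**

**(a)** *If $\theta,\theta'\in\Theta$ differ in one block, then $\langle\nabla f^\beta(\theta),\theta'-\theta\rangle\ge f'(\theta;\theta'-\theta)-NI\beta$.*

**(b)** *Let $\widetilde H_i$ be convex and differentiable on $\Sigma$, with $\|\nabla\widetilde H_i\|\le G$ and $|\widetilde H_i-H_{X_i}|\le\omega$. Put $\widetilde f=\sum_i\widetilde H_i(Y_i)$. If $a\ge0$ and*

$$\langle\nabla\widetilde f(\theta),\theta'-\theta\rangle\ge-a\|\theta'-\theta\|-\omega\qquad\text{for all }\theta'\in\Theta,$$

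*then $S_\delta(\theta)\le a+P(\omega/\delta+G\delta)$.*

*Proof.* (a) If some $Y_i'$ is positive where $Y_i$ vanishes, then $f'(\theta;\theta'-\theta)=-\infty$. Otherwise the two derivatives differ by

$$\gamma\sum_{i,z:\,Y_i(z)>0}(Y_i'(z)-Y_i(z))\log\big(1+\beta/Y_i(z)\big),$$

and each summand is at least $-\beta$.

(b) Convexity of $\widetilde H_i$ and Taylor's formula for $Y_i$ give

$$\widetilde f(\theta')\ge\widetilde f(\theta)+\langle\nabla\widetilde f(\theta),\theta'-\theta\rangle-PG\|\theta'-\theta\|^2.$$

Combine this with the hypothesis and $|\widetilde f-f|\le N\omega$. ∎

Let $E_n=f(\theta_{n-1})-f(\theta_n)\ge0$. Since $0\le f\le P$, we have $\min_{1\le k\le n}E_k\le P/n$.

**Proposition B.3 (Approximate first-order optimality).** *With $a_n=P\sqrt{(e^{b/\gamma}+\tau+\beta^{-2})E_n}$,*

$$\langle\nabla f^\beta(\theta_n),\theta'-\theta_n\rangle\ge-a_n\|\theta'-\theta_n\|-(d+1)NI\beta\qquad\text{for all }\theta'\in\Theta. \tag{15}$$

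*Proof.* Consider one update $\theta^-\to\theta^+$ in iteration $n$. For $\theta'$ differing from $\theta^+$ only in the updated block, optimality gives

$$f'(\theta^+;\theta'-\theta^+)\ge\tau_n\langle\theta^--\theta^+,\theta'-\theta^+\rangle. \tag{16}$$

Taking $\theta'=\theta^-$ and using convexity of $y\log y$, we obtain

$$E_n\ge f(\theta^-)-f(\theta^+)\ge\tau_n\|\theta^--\theta^+\|^2+\sum_i\mathcal B_i(Y_i^-,Y_i^+).$$

Thus $\|\theta^--\theta^+\|\le\sqrt{E_n}$ and $\tau_n\|\theta^--\theta^+\|\le\sqrt{\tau E_n}$.

During iteration $n$, each $Y_i$ and its Jacobian therefore change by at most $P\sqrt{E_n}$, and $\log(Y_i+\beta)$ changes by at most $P\sqrt{E_n}/\beta$. By Lemma B.1, $\nabla\Psi_i(Y_i)$ changes by at most $P\sqrt{e^{b/\gamma}E_n}$. With (14), this gives

$$\|\nabla f^\beta(\theta^+)-\nabla f^\beta(\theta_n)\|\le P\sqrt{(e^{b/\gamma}+\beta^{-2})E_n}.$$

The updated block has the same value in $\theta^+$ and in $\theta_n$. Combine the last display with (16) and Lemma B.2(a), and sum over the blocks. ∎

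**Proof of Theorem 3.3.** (i) Take $\beta=\delta^2$, and choose $k\le n$ with $E_k\le P/n$. Apply Lemma B.2(b) at $\theta_k$, using (14) and (15).

(ii) We first show that $a_n\le1$ forces the reconstructions at $\theta_n$ away from zero. Fix $z\in Z$ and a coordinate $l$. Obtain $\theta'$ from $\theta_n$ by replacing every column of $U^{(l)}$ with $\mathbf e_{z_l}$. Then $Y_i'(z)\ge Y_i(z')$ for each $z'$ that agrees with $z$ outside coordinate $l$.

By (15), together with $\|\nabla\Psi_i\|_\infty\le R$ and $-\langle Y_i,\log(Y_i+\beta)\rangle\le\log I$,

$$\gamma\sum_i\langle Y_i',\log(Y_i+\beta)\rangle\ge-P.$$

Since $\log(Y_i+\beta)\le\log2$, it follows that

$$Y_i'(z)\log(Y_i(z)+\beta)\ge-A\qquad\text{for every }i,$$

where $A=P/\gamma\ge1$ does not depend on $\beta$.

Define the decreasing sequence $y_0=1/I$, $y_{k+1}=\frac12e^{-A/y_k}$. Choose $\beta=y_d$ for WCPDL and $\beta=y_1$ for dWDL. We claim that $Y_i(z)\ge y_k$ whenever $z$ differs in at most $k$ coordinates from a point where $Y_i$ is largest. This is clear for $k=0$. The inductive step is $Y_i(z)\ge e^{-A/y_k}-\beta\ge y_{k+1}$. Hence $Y_i\ge\beta$ at $\theta_n$.

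If the factor $P$ in $a_n$ is chosen large enough, $a_n\le1$ also implies that each $Y_i$ changes by at most $\beta/2$ during iteration $n$. So $Y_i\ge\beta/2$ throughout that iteration. The proof of Proposition B.3 then applies to $f$ itself in place of $f^\beta$. Lemma B.2(a) is no longer needed, so the additive term in (15) disappears and $S_0(\theta_n)\le Pa_n$. Consequently, for $\varepsilon\le1$,

$$N_{\varepsilon,0}\le P(e^{b/\gamma}+\tau+\beta^{-2})/\varepsilon.$$

For dWDL, $\beta^{-1}=2e^{AI}$, which gives $C_0=e^{P/\gamma}$.

(iii) Put $\nu=\delta^2$ and $\ell=\log(1/\nu)$. For $y\in\Sigma$, let $\hat y$ attain the minimum defining $\widehat H_{X_i}(y)$, and put $t=\|y-\hat y\|$. By (14) with $\beta=\nu$,

$$\frac{t^2}{2\nu}\le H_{X_i}(y)-H_{X_i}(\hat y)\le P\ell(t+\nu).$$

Hence $t\le P\ell\nu$. On $\Sigma$ we therefore have $\|\nabla\widehat H_{X_i}\|=t/\nu\le P\ell$ and $0\le H_{X_i}-\widehat H_{X_i}\le P\ell^2\nu$.

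The Moreau envelope $\widehat H_{X_i}$ is convex with $1/\nu$-Lipschitz gradient. So $\widehat f=\sum_i\widehat H_{X_i}(Y_i)$ has $P/\nu$-Lipschitz gradient, and $0\le\widehat f\le P$. Let $\widehat E_k$ be its decrease in iteration $k$. Summing the optimality conditions over the blocks, as in Proposition B.3, gives

$$\langle\nabla\widehat f(\theta_k),\theta'-\theta_k\rangle\ge-P\sqrt{(\tau+\nu^{-2})\widehat E_k}\ \|\theta'-\theta_k\|.$$

Choose $k\le n$ with $\widehat E_k\le P/n$ and apply Lemma B.2(b). ∎

## C. Proof of Theorem 4.1

The grid is fixed, so $P=\gamma^{-O(1)}$. Put $n_*=e^{1/(7R\gamma)}$ and $\zeta=I^2e^{1-1/(2R\gamma)}$. For $l\ge2$, call $1-U_k^{(l)}(1)$ the *stray mass* of the column $U_k^{(l)}$.

**Lemma C.1 (Slow growth of stray mass).** *If $\Lambda$ is good, an exact update of $U^{(l)}$ with $l\ge2$ raises the stray mass of each column by at most $\zeta$.*

*Proof.* Suppose the first entry of column $k$ decreases, and let $j\ne1$ be an entry that increases, to the value $t>0$. Moving mass from entry $j$ back to entry $1$ decreases the proximal term. By optimality, the derivative of $f$ in that direction is nonnegative.

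Let $V$ be the product of the other factors of atom $k$, and write points of $Z$ as $(z',z_l)$. With $\psi_i$ as in (13), and omitting terms of zero weight, we get

$$0\le\sum_i\Lambda_{ki}\sum_{z'}V(z')\Big(\psi_i(z',1)-\psi_i(z',j)+\gamma\log\frac{Y_i(z',1)}{Y_i(z',j)}\Big).$$

For $x\in\{p,q\}$ we have $M(x,(z',j))^2-M(x,(z',1))^2\ge1$. Hence $\psi_i(z',j)-\psi_i(z',1)\ge1/(2R)$. Also $Y_i(z',1)\le1$ and $Y_i(z',j)\ge\Lambda_{ki}V(z')t$. The entropy of $V$ is at most $\log I$, and good codes satisfy

$$\sum_i\Lambda_{ki}\log(1/\Lambda_{ki})\le N/e\le0.99K\le\sum_i\Lambda_{ki}.$$

Combining these bounds gives $0\le-1/(2R)+\gamma\log(eI/t)$, that is, $t\le\zeta/I$. Sum over the entries that increase. ∎

**Proof of Theorem 4.1.** Let $\bar f(U^{(1)},\Lambda)$ be the dWDL objective for the same data on the path $[I_1]$. When all stray masses vanish, $f=\bar f+c$ for a constant $c$. By (14), $|H_{X_i}(y)-H_{X_i}(y')|\le P\sqrt{\|y-y'\|}$. So whenever all stray masses are at most $n_*\zeta$,

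$$|f-\bar f-c|\le\omega:=P\sqrt{n_*\zeta}, \tag{17}$$

uniformly in $(U^{(1)},\Lambda)$. Note that $n_*\omega\le Pe^{-1/(28R\gamma)}$, which tends to zero with $\gamma$.

Let $n\le n_*$, and suppose that the stray masses have stayed at most $(n-1)\zeta$ before iteration $n$. By (17), the first $n$ updates of $(U^{(1)},\Lambda)$ form a tied run for $\bar f$ with optimality gaps at most $2\omega$. For small $\gamma$ these gaps sum to at most $1$, and $n_*$ lies within the range of Theorem 3.1 for the path, where $\rho=1$. The proof of that theorem shows that $\Lambda^n$ is good. By Lemma C.1, the stray masses are at most $n\zeta$ after iteration $n$. By induction this holds for all $n\le n_*$.

Theorem 3.1(ii) and (17) now give, for $0<\delta\le10^{-3}$,

$$S_\delta(\theta_n)\ge\frac1{14\sqrt N}-\frac{2\omega}\delta.$$

We may assume $S_0(\theta_n)<\infty$. Then $f'(\theta_n;v)\ge-S_0(\theta_n)\|v\|$ for every feasible direction $v$ within one block. Sum Lemma B.2(a) over the $d+1$ blocks with $\beta=\delta^2$, and apply Lemma B.2(b). This gives

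$$S_\delta(\theta_n)\le\sqrt{d+1}\,S_0(\theta_n)+P\delta\log(1/\delta).$$

Take $\delta=\gamma^k$ with $k$ a sufficiently large constant. Both error terms are then $o(N^{-1/2})$ as $\gamma\to0$, and the theorem follows. ∎
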